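# A Least-Squares Proof of the Uniqueness Test for Lossy Resource-Splitting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the uniqueness test of Maljkovic, Nilsson, and Geroliminis. The test states that a lossy game with compact convex strategy sets and twice differentiable profits has exactly one Nash equilibrium if a certain combination of Hessians is negative definite at every joint strategy. We obtain the equilibrium by minimizing one convex sum of squares. Beyond elementary calculus, the proof needs only that a continuous function attains its minimum on a compact set. It uses no fixed-point, minimax, or separation theorem and no Lagrange multipliers. The commutativity condition and the constraint qualification in the original statement are not required.

## I. Introduction

In a resource-splitting game, several players divide limited resources among stages, such as regions or time intervals, and compete for the profit available at each stage. Maljkovic, Nilsson, and Geroliminis [1] introduced *lossy* games, in which part of that profit is forfeited when participation is low. Their main theorem [1, Th. 2] is a test on second derivatives that guarantees exactly one Nash equilibrium. It underlies their algorithm and their treatment of Tullock, Blotto, and Receding Horizon games.

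The proof in [1] reduces the test, by a block-matrix computation, to the theory of Rosen [2]. There, existence comes from Kakutani's theorem and uniqueness from the Karush–Kuhn–Tucker conditions. It is well known that the multipliers can be avoided by adding two first-order inequalities, as done recently in [4, App. A.3]. The real difficulty is therefore existence, for which there are three standard routes.

The first route uses the theorem of Kakutani or Brouwer [2], [4], [5]. The second shows that a projected gradient step is a contraction [6, Th. 12.1.2]. This requires uniform Lipschitz and strong monotonicity constants, which the test need not supply when second derivatives are discontinuous (Remark 2). The third belongs to the theory of monotone operators [7], [8]. It solves each finite subsystem of an infinite system of linear inequalities by a minimax or convex intersection theorem, passes to the whole system by the finite intersection property, and then applies Minty's lemma; see [9], [10].

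We use the inequalities of the third route, but solve all of them at once by minimizing the sum of their squared violations. The contributions are as follows:

- We prove the test in full, including existence. One three-step chain of relations replaces the fixed-point or intersection theorem, and one polarization identity replaces the block-matrix computation.
- We remove the commutativity and Slater hypotheses, and identify the equilibrium as the unique minimizer of a convex, continuously differentiable function.
- As an application, we extend the uniqueness result for lossy Tullock games with increasing affine prices [1, Prop. 3] to concave, twice differentiable participation functions that may differ between players.

Several ingredients are borrowed. The splitting of Rosen's matrix into own, opponent, and total curvature goes back to Goodman [3]; see also [11, Sec. 2.3]. The statement of Lemma 2 is the classical existence theorem for weak solutions of monotone variational inequalities, and its use of monotonicity at an average point is standard [7]–[10]. Sums of squared positive parts were used as Lyapunov functions by Brown and von Neumann [12], and for continuous strategy sets in [13]. Reading convex weights off a point of least violation is familiar from proofs of Kirszbraun's theorem [14]. What we offer is the combination of these ideas into a direct proof.

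The paper is organized as follows. Section II recalls the model, and Section III contains the entire proof. Sections IV and V give applications, on which the proof does not depend. Section VI concludes.

*Notation:* We write $\mathbb Z_K=\{0,\dots,K-1\}$ and $[s]_+=\max\{s,0\}$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$. The operators $\operatorname{col}$ and $\operatorname{blkdiag}$ stack vectors and form block-diagonal matrices, while $\mathbf D$ and $\mathbf{Hess}$ denote the Jacobian and the Hessian. Results of [1] are numbered as in its July 2025 version.

## II. Lossy Markets and Lossy Games

Let $\mathcal I=\{1,\dots,N\}$ be the set of players. Player $i$ allocates $x_{i,k}\in\mathbb R^m_+$ to stage $k\in\mathbb Z_K$, subject to $\mathbf x_i=\operatorname{col}(x_{i,k})_{k}\in\mathcal X_i$. Joint strategies $\mathbf x=\operatorname{col}(\mathbf x_i)_i$ range over $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$, where $n=NKm$. The profit of player $i$ is

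$$\mathbf u_i=\sum_{k\in\mathbb Z_K}(\mathbf p_{i,k}-\mathbf c_{i,k}),$$

where the payoff $\mathbf p_{i,k}$ and the cost $\mathbf c_{i,k}$ depend on all players' allocations to stage $k$. Each player has participation functions $\phi_{i,k}\ge0$, and the total participation at stage $k$ is $\Phi_k=\sum_i\phi_{i,k}(x_{i,k})$.

**Definition 1 (Lossy game).** The game is *lossy* if each stage has a constant potential profit $W_k\ge 0$ and a loss $\Psi_k=\Psi_k(\Phi_k)$ such that $W_k=\Psi_k+\sum_i\mathbf p_{i,k}$ identically.

Writing $\mathbf C=\sum_{i,k}\mathbf c_{i,k}$ for the total cost, we obtain the only consequence of this definition that we need:

$$\sum_{i\in\mathcal I}\mathbf u_i=\sum_{k}W_k-\Big(\mathbf C+\sum_k\Psi_k\Big).\tag{1}$$

**Definition 2 (Nash equilibrium).** A point $\bar{\mathbf x}\in\mathcal X$ is a *Nash equilibrium* (NE) if, for every $i$, we have $\mathbf u_i(\mathbf x)\le\mathbf u_i(\bar{\mathbf x})$ whenever $\mathbf x\in\mathcal X$ differs from $\bar{\mathbf x}$ only in the block of player $i$.

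**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact, and convex. Each $\mathbf u_i$ is twice differentiable at every point of $\mathcal X$.

The differentiability is presupposed by the statement of the test in [1]. We understand it in the usual Fréchet sense, so gradients are continuous and Hessians are symmetric. The Hessians need not be continuous.

## III. Existence and Uniqueness of the Nash Equilibrium

Let $\mathbf M_{\mathbf x}=\operatorname{blkdiag}\{\partial^2\mathbf u_i/\partial\mathbf x_i^2\}_{i\in\mathcal I}$. Since profits are sums over stages, this agrees with the stage-by-stage definition in [1]. Let the *extended Hessian* $\mathbf H^i_{\mathbf x}$ be $\mathbf{Hess}\,\mathbf u_i(\mathbf x)$ with the rows and columns of player $i$ set to zero. The test of [1] is

$$\mathbf Q_{\mathbf x}:=\mathbf M_{\mathbf x}-\sum_{i\in\mathcal I}\mathbf H^i_{\mathbf x}-\mathbf{Hess}\Big(\mathbf C+\sum_k\Psi_k\Big)(\mathbf x)\prec0\quad\text{for all }\mathbf x\in\mathcal X.\tag{2}$$

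We first translate it into a property of the *pseudo-gradient* $F=\operatorname{col}(-\nabla_{\mathbf x_i}\mathbf u_i)_{i\in\mathcal I}$.

**Lemma 1 (Monotonicity).** *If a lossy game satisfies Assumption 1 and (2), then $\langle F(\mathbf y)-F(\mathbf x),\mathbf y-\mathbf x\rangle>0$ for all distinct $\mathbf x,\mathbf y\in\mathcal X$.*

*Proof.* Fix $\mathbf z\in\mathcal X$ and $d\in\mathbb R^n$. Put $B_i=\mathbf{Hess}\,\mathbf u_i(\mathbf z)$, and let $a_i$ be $d$ with all blocks except the $i$-th set to zero. By the symmetry of $B_i$ and by (1),

$$\begin{aligned}
d^T\mathbf Q_{\mathbf z}d&=\sum_i\Big(a_i^TB_ia_i-(d-a_i)^TB_i(d-a_i)+d^TB_id\Big)\\
&=2\sum_ia_i^TB_id=-2\,d^T\mathbf DF(\mathbf z)\,d.
\end{aligned}\tag{3}$$

For $d=\mathbf y-\mathbf x$, the function $t\mapsto\langle F(\mathbf x+td),d\rangle$ therefore has a positive derivative on $[0,1]$. Its value at $1$ thus exceeds its value at $0$. ∎

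The next lemma produces the equilibrium.

**Lemma 2 (Least squares).** *Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact, and convex. Let $F:\mathcal X\to\mathbb R^n$ be continuous and monotone, i.e., $\langle F(\mathbf y)-F(\mathbf x),\mathbf y-\mathbf x\rangle\ge0$ on $\mathcal X$. Choose a sequence $\mathbf y^1,\mathbf y^2,\dots$ that is dense in $\mathcal X$, and set*

$$V(\mathbf x)=\sum_{j\ge1}2^{-j}\big[\langle F(\mathbf y^j),\mathbf x-\mathbf y^j\rangle\big]_+^2.\tag{4}$$

*Then $V$ has a minimizer on $\mathcal X$, and every minimizer $\bar{\mathbf x}$ satisfies*

$$\langle F(\mathbf y),\bar{\mathbf x}-\mathbf y\rangle\le0\quad\text{for all }\mathbf y\in\mathcal X.\tag{5}$$

*Proof.* Since $\mathcal X$ and $F$ are bounded, the series (4) and its termwise gradient converge uniformly on bounded sets. Hence $V$ is continuously differentiable and has a minimizer on $\mathcal X$. At any minimizer $\bar{\mathbf x}$,

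$$\nabla V(\bar{\mathbf x})=2\sum_j\lambda_jF(\mathbf y^j),\qquad\text{where }\lambda_j=2^{-j}\big[\langle F(\mathbf y^j),\bar{\mathbf x}-\mathbf y^j\rangle\big]_+ .$$

Suppose that $V(\bar{\mathbf x})>0$. Then $\sum_j\lambda_j>0$, and the average $\mathbf z=\sum_j\lambda_j\mathbf y^j/\sum_j\lambda_j$ lies in the closed convex set $\mathcal X$. Minimality gives $\langle\nabla V(\bar{\mathbf x}),\mathbf z-\bar{\mathbf x}\rangle\ge0$. Using this first and monotonicity second, we get

$$V(\bar{\mathbf x})=\sum_j\lambda_j\langle F(\mathbf y^j),\bar{\mathbf x}-\mathbf y^j\rangle\le\sum_j\lambda_j\langle F(\mathbf y^j),\mathbf z-\mathbf y^j\rangle\le\Big\langle F(\mathbf z),\sum_j\lambda_j(\mathbf z-\mathbf y^j)\Big\rangle.$$

The last sum vanishes by the definition of $\mathbf z$, which is a contradiction. Thus $V(\bar{\mathbf x})=0$. So (5) holds at every $\mathbf y^j$, and by continuity on all of $\mathcal X$. ∎

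Both halves of the theorem now follow by looking along segments that start at $\bar{\mathbf x}$.

**Theorem 1 (Uniqueness test).** *A lossy game that satisfies Assumption 1 and (2) has exactly one Nash equilibrium. It is the unique minimizer on $\mathcal X$ of the convex function (4).*

*Proof.* By Lemma 1, Lemma 2 applies to the pseudo-gradient. Let $\bar{\mathbf x}$ be any minimizer of $V$. Take $\mathbf x\in\mathcal X$ and put $d=\mathbf x-\bar{\mathbf x}$. Substituting $\mathbf y=\bar{\mathbf x}+td$ in (5) gives

$$h(t):=\langle F(\bar{\mathbf x}+td),d\rangle\ge0\quad\text{for }0<t\le1.$$

If $\mathbf x$ differs from $\bar{\mathbf x}$ only in block $i$, then the derivative of $t\mapsto\mathbf u_i(\bar{\mathbf x}+td)$ is $-h(t)\le0$. Hence $\mathbf u_i(\mathbf x)\le\mathbf u_i(\bar{\mathbf x})$, and $\bar{\mathbf x}$ is a NE.

For any $\mathbf x\ne\bar{\mathbf x}$, Lemma 1 gives

$$\sum_i\langle\nabla_{\mathbf x_i}\mathbf u_i(\mathbf x),\bar{\mathbf x}_i-\mathbf x_i\rangle=h(1)>h(\tfrac12)\ge0.$$

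Some term on the left is therefore positive. That player gains by moving slightly from $\mathbf x_i$ toward $\bar{\mathbf x}_i$, so $\mathbf x$ is not a NE.

Thus $\bar{\mathbf x}$ is the only NE. Since it was an arbitrary minimizer of $V$, the minimizer is unique as well. ∎

**Remark 1.** Theorem 1 contains [1, Th. 2], which also assumes Slater's condition, concavity of each $\mathbf u_i$ in $\mathbf x_i$, and the commutativity condition

$$\mathbf D_{\mathbf x_p}\nabla_{\mathbf x_q}\mathbf u_p=\mathbf D_{\mathbf x_q}\nabla_{\mathbf x_p}\mathbf u_p\quad\text{for all }p,q\in\mathcal I.\tag{6}$$

Concavity is in fact a consequence of (2): apply Lemma 1 to points that differ in one block. The two sides of (6) are transposes of each other, so (6) requires these blocks to be symmetric. This is a real restriction, as Section IV shows.

**Remark 2.** The hypotheses do not imply the strong monotonicity used in the contraction route. Take $N=K=m=W=1$, $\mathcal X=[0,1]$, $\phi(x)=x$, $\mathbf p(x)=x/(1+x)$, and $\mathbf c(x)=\mathbf p(x)+\int_0^xf$, where

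$$f(x)=x+2x^2+x^2\sin(1/x),\qquad f(0)=0.$$

Then $F=f$ and $\mathbf Q_x=-2f'(x)$. Since $f'(0)=1$ and $f'(x)\ge2x$ for $x>0$, the test holds. However, $f'(x)=4x$ at $x=1/(2\pi l)$ for $l=1,2,\dots$, so $F$ is not strongly monotone.

## IV. Application to Lossy Tullock Contests

A *lossy Tullock game* is given by constants $\varepsilon_k>0$ and

$$\mathbf p_{i,k}=W_k\frac{\phi_{i,k}(x_{i,k})}{\Phi_k+\varepsilon_k},\qquad\Psi_k=W_k\frac{\varepsilon_k}{\Phi_k+\varepsilon_k}.$$

In [1, Prop. 3], all players share one linear participation function, which ensures (6). Theorem 1 lets us drop this requirement.

**Proposition 1.** *Consider a lossy Tullock game with nonempty compact convex strategy sets. Let each $\phi_{i,k}:\mathbb R_+^m\to\mathbb R_+$ be concave and twice differentiable, and let*

$$\mathbf c_{i,k}=x_{i,k}^T\Big(\alpha_k\sum_{j\in\mathcal I}x_{j,k}+r_k\Big),\qquad\alpha_k\ge0,\quad r_k\in\mathbb R^m.$$

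*Suppose that each stage $k$ satisfies one of the following:*

1. *$\alpha_k>0$;*
2. *$m=1$, $W_k>0$, and $\phi_{i,k}(x)=x$ for all $i$.*

*Then (2) holds, and the game has exactly one Nash equilibrium.*

*Proof.* By (3), it suffices to show that $d^T\mathbf DF(\mathbf x)d>0$ for $d\neq0$. This quadratic form is a sum over stages, so we fix a stage and omit its index. Put $T=\Phi+\varepsilon$, $b_i=\langle\nabla\phi_i,d_i\rangle$, and $b=\sum_ib_i$. The block of $F$ belonging to player $i$ is

$$F_i=-W\frac{T-\phi_i}{T^2}\nabla\phi_i+\alpha\Big(x_i+\sum_jx_j\Big)+r.$$

Differentiating along $d$, pairing with $d_i$, and summing over $i$ gives

$$\frac W{T^3}S-\frac W{T^2}\sum_i(T-\phi_i)\,d_i^T(\mathbf{Hess}\,\phi_i)\,d_i+\alpha\Big(\sum_i\|d_i\|^2+\Big\|\sum_id_i\Big\|^2\Big),\tag{7}$$

where

$$S=Tb^2+T\sum_ib_i^2-2b\sum_i\phi_ib_i=\varepsilon b^2+\sum_i\phi_i(b-b_i)^2+\sum_i(T-\phi_i)b_i^2.$$

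Since $\phi_i\ge0$ and $T-\phi_i\ge\varepsilon$, all three terms of (7) are nonnegative. Suppose that $d$ is nonzero at this stage. In case 1 the third term is positive. In case 2 we have $b_i=d_i$, so the first term is positive. Hence (2) holds, and Theorem 1 applies. ∎

For example, take $N=m=2$, $K=1$, $W>0$, $\alpha>0$, and $\phi_i(x_i)=\langle e_i,x_i\rangle$, where $e_1,e_2$ is the standard basis. Proposition 1 applies. Yet

$$\mathbf D_{\mathbf x_2}\nabla_{\mathbf x_1}\mathbf u_1=W\frac{2\phi_1-T}{T^3}\,e_1e_2^T-\alpha\mathbf I_2$$

is not symmetric when $2\phi_1\ne T$, so (6) fails at all such points.

## V. Application to Blotto Games

In the Blotto game of [1, Sec. V-B], we have $m=1$, $\phi_{i,k}(x)=x$, and $\mathbf c_{i,k}=\beta_kx_{i,k}$. Player $i$ splits a budget $R_i$, so $\mathcal X_i=\{\mathbf x_i\ge0:\sum_kx_{i,k}=R_i\}$. We recover its uniqueness and first-order description; compare [1], and [4, Sec. 3] for $\beta_k=0$.

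**Corollary 1.** *If all $W_k$, $\varepsilon_k$, and $R_i$ are positive, the Blotto game has exactly one Nash equilibrium $\bar{\mathbf x}$. With $t_k=\varepsilon_k+\sum_j\bar x_{j,k}$, there are real numbers $\nu_i$ such that*

$$\bar x_{i,k}=\Big[t_k-\frac{(\nu_i+\beta_k)\,t_k^2}{W_k}\Big]_+.\tag{8}$$

*Proof.* The first claim is case 2 of Proposition 1. The marginal profit of player $i$ at stage $k$ is $W_k(t_k-\bar x_{i,k})/t_k^2-\beta_k$. Let $\nu_i$ be its maximum over $k$.

If $\bar x_{i,k}>0$, the marginal profit equals $\nu_i$, since otherwise a small transfer to a better stage would be profitable. Solving this equality gives (8). If $\bar x_{i,k}=0$, the marginal profit is at most $\nu_i$, which says that the expression inside the brackets in (8) is nonpositive. ∎

Summing (8) over the active players of a stage, and over the active stages of a player, gives the relations on which the semi-analytical method of [1] is built. We do not study that method here.

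## VI. Conclusion

For lossy games with compact convex strategy sets and twice differentiable profits, the uniqueness test follows from two elementary computations. Polarization turns the test into strict monotonicity of the pseudo-gradient. Monotonicity then forces the minimum of a sum of squared violations to be zero. No player gains by leaving the minimizer, while at every other joint strategy some player gains by moving toward it.
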